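# Federated Optimization without Drift Bounds: A Short Convergence Proof for FedProx

Claude

*Autonomous unpublished manuscript*

## Abstract

FedProx is a federated optimization method whose analysis faces two obstacles: (1) only a few devices take part in each round, and (2) each of them drifts away from the global model while solving its subproblem inexactly. The main theorem of Li et al. (2020) shows that a round nevertheless decreases a non-convex objective in expectation. In this work, we prove that theorem without estimating either the sampling error or the drift. The proof uses two inequalities, read off from smoothness and the stopping rule, and one identity between squared norms. It needs no convexity of the subproblems and no independence between sampled devices. It also gives a larger decrease, valid for any number of participating devices. With exact local solves, one device per round and dissimilarity at least 2, the resulting threshold on the proximal parameter cannot be lowered.

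## 1 Introduction

Federated learning fits one model to data spread over many devices, which differ both in their data and in the work they can do. FedProx (Li et al., 2020) handles these differences by having a few sampled devices approximately minimize their own losses plus a proximal term, and averaging the results. Its central guarantee, Theorem 4 of that paper, is an expected decrease proportional to the squared gradient norm. The paper's convergence rates all follow from it.

The original proof makes two auxiliary estimates. A *sampling bound* compares the actual iterate with a virtual iterate in which all devices participate. A *drift bound* controls the distance each device travels, using strong convexity of the subproblem and its exact minimizer. Nguyen et al. (2021) showed how to avoid the first estimate, but kept the second.

In this work, we avoid both. The key observation is that we need not know how long the local steps are. If they are longer than gradient steps, in mean square, we multiply the descent inequality by a scalar $\theta<1$ that cancels their length. The result is a positive lower bound on $\theta$ times the decrease, and hence on the decrease itself.

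Section 2 reviews earlier analyses and Section 3 describes the method. Section 4 states our guarantee and derives the original theorem from it, and Section 5 examines its tightness. The whole proof of the main theorem is Appendix A.1.

## 2 Background and Related Work

For stochastic gradient descent (SGD), a bound on the second moment of the stochastic gradient, relative to the full gradient, gives descent directly from smoothness. This is the strong growth analysis of Schmidt and Le Roux (2013) and Vaswani et al. (2019). Biased gradients can be treated similarly (Ajalloeian and Stich, 2020), and Li and Richtárik (2024) apply the theory of biased SGD to an extrapolated, inexact variant of FedProx. In our setting, the complication is that the bias depends on the unknown length of the step.

The closest work, and the simplest earlier argument we know of, is Theorem 1 of Nguyen et al. (2021). They apply smoothness directly to the sampled iterate, and we adopt this idea. Their statement assumes a dissimilarity bound on every device, but the argument extends to the mean-square assumption of Li et al. by Cauchy–Schwarz, so we take it as our benchmark. It still needs strongly convex subproblems and the resulting drift bound. Other analyses address different statements. Yuan and Li (2022) replace bounded dissimilarity by Lipschitz losses, and Wang (2026) determines the fixed-point bias for strongly convex losses.

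Finally, the identity behind our rescaling is classical. It describes inversion in a sphere, and is a form of the symmetry lemma of potential theory (Axler et al., 2001, Chapter 1). We have not seen it used in place of a drift bound. Appendix B compares the proofs step by step.

## 3 Federated Optimization: Setting

There are $N$ devices, with weights $p_k\ge0$ summing to one, and the objective is
$$f(w)=\sum_{k=1}^N p_kF_k(w)=\mathbb E_k[F_k(w)].$$
Throughout, each $F_k$ is a possibly non-convex function on Euclidean space whose gradient is $L$-Lipschitz, with $L>0$. The same then holds for $f$. Integrating $\langle\nabla f(w+sd)-\nabla f(w),d\rangle\le sL\|d\|^2$ over $s\in[0,1]$ gives the usual bound
$$f(w+d)\le f(w)+\langle\nabla f(w),d\rangle+\tfrac L2\|d\|^2. \tag{1}$$

Given $\mu>0$ and the current model $w^t$, the subproblem of device $k$ is to minimize
$$h_k(w;w^t)=F_k(w)+\tfrac\mu2\|w-w^t\|^2 .$$

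**Definition 1** ($\gamma$-inexact solution; Li et al., 2020). Let $\gamma\in[0,1]$. A point $w$ is $\gamma$-inexact for device $k$ if $\|\nabla h_k(w;w^t)\|\le\gamma\|\nabla F_k(w^t)\|$.

> **Algorithm 1: Round $t$ of FedProx** (Li et al., 2020)
>
> 1. The server samples a list $S_t$ of $K$ devices according to the weights $p_k$.
> 2. Each $k\in S_t$ returns a $\gamma$-inexact point $w_k^{t+1}$.
> 3. The server sets $w^{t+1}=\frac1K\sum_{k\in S_t}w_k^{t+1}$, counting repetitions.

**Sampling.** We use only one property of the first step: given the past, a uniformly random entry of $S_t$ has distribution $p$. This holds for $K$ independent draws from $p$. When the weights are equal, it also holds for uniform sampling without replacement.

**Local solvers.** Any solver may be used. If it is randomized, we fix its seed in advance, so that expectations over a round are finite sums.

## 4 FedProx: Convergence Analysis

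We first recall how heterogeneity is measured (Section 4.1), and then give the decrease per round and its consequences (Section 4.2).

### 4.1 Local dissimilarity

Both the definition and the assumption below are from Li et al. (2020).

**Definition 2** ($B$-local dissimilarity). The devices are $B$-locally dissimilar at $w$ if
$$\big(\mathbb E_k\|\nabla F_k(w)\|^2\big)^{1/2}\le B\|\nabla f(w)\|.$$

At a non-stationary point, Jensen's inequality forces $B\ge1$.

**Assumption 1** (Bounded dissimilarity). For a given $\epsilon>0$, the devices are $B_\epsilon$-locally dissimilar wherever $\|\nabla f(w)\|^2>\epsilon$.

### 4.2 FedProx analysis

**Theorem 3** (Non-convex FedProx convergence: no curvature condition). *Suppose that $\nabla f(w^t)\ne0$ and that the devices are $B$-locally dissimilar at $w^t$. If*
$$\rho_\star:=\frac1\mu-\frac{\gamma B}{\mu}-\frac{LB}{\mu^2}-\frac{LB^2}{2\mu^2}>0,$$
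*then, for every $K\ge1$, Algorithm 1 satisfies*
$$\mathbb E_{S_t}[f(w^{t+1})]\le f(w^t)-\rho_\star\|\nabla f(w^t)\|^2 .$$

The proof is in Appendix A.1. It treats the step and the gradient of a random participant as two vectors in the mean-square norm, and rescales the first to compare it with the second. The original theorem follows with its exact constant.

**Corollary 4** (Theorem 4 of Li et al., 2020). *Suppose that $\nabla f(w^t)\ne0$, that the devices are $B$-locally dissimilar at $w^t$, and that $\nabla^2F_k\succeq-L_-\mathbf I$ with $L_->0$ and $\bar\mu:=\mu-L_->0$. If*
$$\rho:=\frac1\mu-\frac{\gamma B}{\mu}-\frac{B(1+\gamma)\sqrt2}{\bar\mu\sqrt K}-\frac{LB(1+\gamma)}{\bar\mu\mu}-\frac{L(1+\gamma)^2B^2}{2\bar\mu^2}-\frac{LB^2(1+\gamma)^2}{\bar\mu^2K}\big(2\sqrt{2K}+2\big)>0,$$
*then $\mathbb E_{S_t}[f(w^{t+1})]\le f(w^t)-\rho\|\nabla f(w^t)\|^2$.*

*Proof.* Delete the two terms containing $K$, replace $1+\gamma$ by $1$, and replace $\bar\mu$ by $\mu$. None of these changes decreases the expression, and the result is $\rho_\star$. So $\rho_\star\ge\rho>0$, and Theorem 3 applies. ∎

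**Remark 5.** We have $\rho_\star>0$ exactly when
$$\gamma B<1\qquad\text{and}\qquad\mu>\frac{LB(B+2)}{2(1-\gamma B)}.$$
In particular, the requirement $K>B^2$ in Remark 5 of Li et al. is not needed for descent.

Summing over rounds gives a rate. Part (a) below contains Theorem 6 of Li et al., and part (b) needs dissimilarity only away from approximate stationary points. Appendix A.2 proves both.

**Theorem 6** (Convergence rate). *Let $\Delta=f(w^0)-\inf f<\infty$ and $\rho_\star>0$.*

*(a) If the hypotheses of Theorem 3 hold in every round, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\Delta/(\rho_\star T)$.*

*(b) If Assumption 1 holds with $B_\epsilon\le B$, then the first round $\tau$ with $\|\nabla f(w^\tau)\|^2\le\epsilon$ satisfies $\mathbb E[\tau]\le\Delta/(\rho_\star\epsilon)$.*

**Remark 7** (Exact solves and comparison with SGD). For $\gamma=0$ and $\mu=6LB^2$, using $B\ge 1$,
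$$\rho_\star=\frac1{6LB^2}-\frac{B+2}{72LB^3}\ge\frac1{8LB^2}.$$
Corollary 7 of Li et al. gives approximately $1/(24LB^2)$, for convex losses with $1\ll B\le\sqrt K/2$. If $\mathbb E_k\|\nabla F_k-\nabla f\|^2\le\sigma^2$ everywhere, we may take $B^2=1+\sigma^2/\epsilon$, and then
$$\mathbb E[\tau]\le8L\Delta\Big(\frac1\epsilon+\frac{\sigma^2}{\epsilon^2}\Big).$$
This is the order achieved by SGD (Ghadimi and Lan, 2013). Our bound does not show a speedup from larger $K$, although $\rho_\star\ge\rho$ for every $K$.

The proof of Theorem 3 uses inexactness only in mean square, so devices may also work to different accuracies.

**Corollary 8** (Variable $\gamma$'s). *Suppose that device $k$, if selected, returns a $\gamma_k^t$-inexact point, where $\gamma_k^t$ does not depend on $S_t$. Then Theorem 3 holds with $\gamma$ replaced by*
$$\gamma^t=\left(\frac{\mathbb E_k[(\gamma_k^t)^2\|\nabla F_k(w^t)\|^2]}{\mathbb E_k\|\nabla F_k(w^t)\|^2}\right)^{1/2}\le\max_k\gamma_k^t .$$

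Indeed, $\gamma$ enters only through inequality (3) below, which holds with $\gamma^t$. Corollary 9 of Li et al. places the random quantity $\max_{k\in S_t}\gamma_k^t$ outside the expectation over $S_t$. Read with a bound valid for every possible sample, it follows from Corollary 8.

## 5 Tightness

A shorter proof might be expected to give a more conservative condition on $\mu$. For $\gamma=0$, the condition in Remark 5 is $\mu>LB(B+2)/2$. The next result shows that for $B\ge2$, no smaller threshold guarantees descent for every $K$.

**Proposition 9** (Tightness of the threshold). *Let $B\ge2$ and $LB\le\mu<LB(B+2)/2$. There are losses with $L$-Lipschitz gradients, $B$-locally dissimilar at a non-stationary point $w^t$, for which Algorithm 1 with $K=1$ and $\gamma=0$ increases $f$ whichever device is selected.*

The construction is in Appendix A.3. No other result depends on it.

## 6 Conclusion

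We have proved the FedProx convergence theorem using only smoothness, unbiased sampling, bounded dissimilarity and the local stopping rule. A scalar rescaling makes the drift bound unnecessary, and the curvature hypothesis goes with it. The resulting constant is at least as large as the original one for every choice of parameters.

## A Complete Proofs

### A.1 Proof of Theorem 3

Let $g=\nabla f(w^t)$, and let $D=f(w^t)-\mathbb E[f(w^{t+1})]$ be the expected decrease. Pick an entry $k$ of $S_t$ uniformly at random, and set
$$G=\nabla F_k(w^t),\qquad U=\mu(w^t-w_k^{t+1}).$$
For a random vector $X$, write $|X|=(\mathbb E\|X\|^2)^{1/2}$. Since $k$ has distribution $p$, we have $\mathbb E G=g$ and $|G|\le B\|g\|$.

The server's step is $-\mathbb E[U\mid S_t]/\mu$, so (1) and Jensen's inequality give
$$\mu D\ge\langle g,\mathbb EU\rangle-\tfrac{L}{2\mu}|U|^2. \tag{2}$$
Since $U-G=\nabla F_k(w_k^{t+1})-\nabla F_k(w^t)-\nabla h_k(w_k^{t+1};w^t)$, smoothness and inexactness give
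$$|U-G|\le\tfrac L\mu|U|+\gamma|G|. \tag{3}$$

Let $\theta$ be the largest number in $[0,1]$ with $\theta|U|^2\le|G|^2$. Expanding the squares,
$$|\theta U-G|^2-\theta|U-G|^2=(1-\theta)\big(|G|^2-\theta|U|^2\big),$$
and by the choice of $\theta$, one of the two factors on the right is zero. Hence, by (3),
$$|\theta U-G|=\sqrt\theta\,|U-G|\le\big(\tfrac L\mu+\gamma\big)|G|. \tag{4}$$

Multiply (2) by $\theta$ and write $\theta\,\mathbb EU=g+\mathbb E[\theta U-G]$. Cauchy–Schwarz, (4) and $|G|\le B\|g\|$ give
$$\theta\mu D\ \ge\ \|g\|^2-\big(\tfrac L\mu+\gamma\big)\|g\|\,|G|-\tfrac L{2\mu}|G|^2\ \ge\ \mu\rho_\star\|g\|^2\ >\ 0 .$$
So $D>0$, and therefore $D\ge\theta D\ge\rho_\star\|g\|^2$. ∎

### A.2 Proof of Theorem 6

For (a), apply Theorem 3 conditionally on the past and sum over $t<T$:
$$\rho_\star\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le f(w^0)-\mathbb E f(w^T)\le\Delta .$$
For (b), the event $\{\tau>t\}$ is determined before $S_t$ is drawn. On this event Theorem 3 applies and $\|\nabla f(w^t)\|^2>\epsilon$. Thus
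$$\rho_\star\epsilon\sum_{t<T}\Pr(\tau>t)\le\sum_{t<T}\mathbb E\big[\mathbf 1_{\{\tau>t\}}\big(f(w^t)-f(w^{t+1})\big)\big]=f(w^0)-\mathbb Ef(w^{\min(\tau,T)})\le\Delta .$$
Let $T\to\infty$. ∎

### A.3 Proof of Proposition 9

Put $\ell=L/\mu\le1/B$, $s=\sqrt{B^2-1}$ and $\lambda=(1-2\ell/B+\ell^2)^{-1}$. In $\mathbb R^N$, take a unit vector $g$ and unit vectors $v_1,\dots,v_N$ orthogonal to $g$ that form a regular simplex. Then $\sum_kv_k=0$, and $\langle v_j,v_k\rangle<0$ for $j\ne k$. Define
$$G_k=g+sv_k,\qquad u_k=\lambda\big((1-\ell B)g+sv_k\big),\qquad n_k=(1+\ell)u_k-G_k .$$
We have $\|G_k\|=B$, $\|u_k\|^2=\lambda B^2$ and $\langle u_k,G_k\rangle=\lambda(B^2-\ell B)$. These give $\|u_k-G_k\|=\ell\|u_k\|$. Since $u_k-G_k=n_k-\ell u_k$, it follows that
$$\|n_k\|^2=2\ell\langle n_k,u_k\rangle. \tag{5}$$
Because $B\ge2$,
$$(1+\ell)(1-\ell B)\le1-\ell\le1/\lambda<1+\ell .$$
So $n_k$ has a nonpositive coefficient on $g$ and a positive coefficient on $v_k$. Both coefficients of $u_k$ are nonnegative. Hence $n_k\ne0$, and $\langle n_j,u_k\rangle\le0$ for $j\ne k$.

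Take $p_k=1/N$, $w^t=0$ and
$$F_k(w)=\langle G_k,w\rangle+\frac L2\|w\|^2-L\,\frac{\min\{0,\langle n_k,w\rangle\}^2}{\|n_k\|^2}.$$
The map $w\mapsto(\nabla F_k(w)-G_k)/L$ replaces the coordinate of $w$ along $n_k$ by its absolute value, so $\nabla F_k$ is $L$-Lipschitz. Also $f(0)=0$, $\nabla f(0)=g$, and the devices are $B$-locally dissimilar at $0$.

At $w_k=-u_k/\mu$, equation (5) gives
$$\nabla F_k(w_k)=G_k-\ell u_k+n_k=u_k=-\mu w_k.$$
Thus $w_k$ is a stationary point of $h_k(\cdot\,;0)$, and it is the only one because $\mu>L$. The last term of $F_j(w_k)$ vanishes for $j\ne k$, so
$$f(w_k)\ge\langle g,w_k\rangle+L\Big(\frac12-\frac1N\Big)\|w_k\|^2=\lambda\Big(-\rho_\star-\frac{LB^2}{N\mu^2}\Big).$$
In the stated range $\rho_\star<0$, so the right side is positive for large $N$. ∎

## B Connections to earlier proofs

All three proofs use the smoothness bound (1) and the decomposition behind (3). They differ in what else they need.

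| Ingredient | Li et al. (2020) | Nguyen et al. (2021) | Appendix A.1 |
|---|---|---|---|
| Virtual full-participation iterate | yes | no | no |
| Local Lipschitz bound on $f$ | yes | no | no |
| Variance of the sample mean | yes | no | no |
| Lower Hessian bound and strong convexity of $h_k$ | yes | yes | no |
| Drift bound | yes | yes | no |
| Rescaling identity | no | no | yes |

**Drift bound.** In our notation, the earlier proofs establish $\|U\|\le(1+\gamma)(\mu/\bar\mu)\|G\|$ from strong convexity. They then use it twice, for the quadratic term of (2) and for the error in (3). This is the source of every factor $1+\gamma$ and every $\bar\mu$ in $\rho$. With sampling from $p$, the constant of Nguyen et al. is $\rho$ without its two terms in $K$, which lies between $\rho$ and $\rho_\star$.

For $\mu>L$, one could instead extract a drift bound from (3) by the triangle inequality. That puts $\mu-L$ in place of $\bar\mu$, and so fails to recover Corollary 4 when $L_-<L$ and $K$ is large.

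**Rescaling.** When $|U|>|G|$, the vector $\theta U$ is the image of $U$ under inversion in the sphere of radius $|G|$. The inversion fixes $G$ and multiplies the distance to $G$ by $|G|/|U|$. This turns the unknown length $|U|$ in (3) into the known length $|G|$, and the same $\theta$ turns $|U|^2$ into $|G|^2$ in (2). One scalar therefore replaces both uses of the drift bound.
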